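# The Exact Worst-Case Order of a Nonmonotone Smoothing Newton Algorithm under a Growth Condition on the Inverse Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract** Tang and Zhang proved that their smoothing Newton algorithm for monotone weighted complementarity problems converges with order $2-2d$. They assume a local error bound, strong semismoothness, and a bound $O(\mu^{-d})$ with $d<1/2$ on the inverse Jacobians, where $\mu$ is the smoothing parameter. We show that the best order under these assumptions is $1+\sqrt{1-2d}$. For maps with Lipschitz Jacobian on the nonnegative orthant, and a smoothing term quadratic in $\mu$, the answer depends on the smoothing function. With the Chen–Harker–Kanzow–Smale function and a small centering parameter, the order $1+\sqrt{1-2d}$ is attained on an eight-variable problem with a unique solution. With the same function, $d=1/2$ and an Armijo constant below $3/8$, an explicit four-variable problem gives only linear convergence from an open set of starting points. With every other function in their family, including the Fischer–Burmeister function, the assumptions force quadratic convergence for all $d<1/2$.

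**Keywords** Smoothing Newton algorithm · Weighted complementarity problem · Order of convergence · Lower bound · Local error bound

**Mathematics Subject Classification** 90C33 · 65K15 · 49M15

## 1 Introduction

Let $\mathbb V$ be a Euclidean Jordan algebra with product $\circ$, unit $e$ and cone of squares $\mathcal K$. For a weight $w\in\mathcal K$ and a $C^1$ map $F:\mathbb V\times\mathbb V\times\mathbb R^m\to\mathbb V\times\mathbb R^m$, Potra's weighted complementarity problem (WCP) [11] reads
$$x\in\mathcal K,\quad s\in\mathcal K,\quad F(x,s,y)=0,\quad x\circ s=w. \tag{1.1}$$
The nonlinear complementarity problem (NCP) for a map $f$ is the case $\mathcal K=\mathbb R^n_+$, $m=0$, $w=0$, $F=f(x)-s$.

Tang and Zhang [13] solve (1.1) in the framework of Qi, Sun and Zhou [12], using the functions
$$\psi(\mu,x,s)=x+s-\sqrt{x^2+s^2+(\tau-2)x\circ s+(4-\tau)w+4\mu^te}, \tag{1.2}$$
where $\tau\in[0,4)$ and $t\in[1,2]$. These are weighted smoothings of the Kanzow–Kleinmichel family [8]. The value $\tau=0$ gives the Chen–Harker–Kanzow–Smale (CHKS) function, and $\tau=2$ gives the Fischer–Burmeister function. The distinctive feature of [13] is that the inverse Jacobians may grow like $\mu_k^{-d}$ along the iterates. For $d<1/2$, an error bound and strong semismoothness then yield order $2-2d$. How to choose $\tau$ is left open there; $\tau=0$ performs best in the reported experiments.

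Other fast convergence results without nonsingularity use extra structure or a different step. Huang, Qi and Sun [6] treat monotone linear problems under strict complementarity, and Hu et al. [5] use smoothness on a manifold. Different steps include index identification [2], LP-Newton steps [3], Levenberg–Marquardt steps [14] and proximal Newton steps [9]. The accelerated algorithm in [15] returns to a nonsingularity assumption. We know of no earlier work that improves the order $2-2d$ under the assumptions of [13], or that limits how far it can be improved.

In this paper we determine the best order. Put
$$p_d:=1+\sqrt{1-2d}.$$
For $0<d<1/2$ we have $2-2d<p_d<2$. For example, $d=3/8$ gives $p_d=3/2$ in place of $5/4$. The table lists the largest $p$ such that $\|z^{k+1}-z^*\|=O(\|z^k-z^*\|^p)$ for every run with $t=2$ that satisfies the assumptions of [13] with a given $d\in(0,1/2)$.

| Problem class | $\tau=0$ | Each $\tau\in(0,4)$ |
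|---|---|---|
| Symmetric cones, $F\in C^1$ | $p_d$ | $p_d$ |
| $\mathcal K=\mathbb R^n_+$, $F'$ locally Lipschitz | $p_d$ | $2$ |

The guarantees are Theorems 2 and 3. The matching examples are Theorems 5 and 6, which take the algorithm's centering parameter $\gamma$ sufficiently small.

Theorem 4 shows that the range $d<1/2$ is also best possible. At $d=1/2$, the CHKS iteration can take unit steps and converge linearly with ratio $1/2$. This ratio is familiar for Newton's method at critical solutions of smooth equations [7], where the Lipschitz error bound fails. In our example the error bound holds and the solution is unique.

Section 2 recalls the algorithm. Section 3 proves the improved rates, Section 4 gives the examples, and Section 5 concludes.

We write $A\lesssim B$ for $A=O(B)$, and $A\asymp B$ if also $B\lesssim A$. The letter $C$ denotes positive constants, $e_j$ is a coordinate vector, and $\mathbf 1=(1,1,1)^T$.

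## 2 The Algorithm

For $z=(\mu,x,s,y)$, set
$$\mathcal H(z)=\big(\mu,\,F(x,s,y),\,\psi(\mu,x,s)\big),\qquad \mathcal M(z)=\|\mathcal H(z)\|^2,\qquad \mathcal Z^*=\mathcal H^{-1}(0).$$
The points of $\mathcal Z^*$ are the solutions of (1.1) with $\mu=0$ appended. We assume $\mathcal Z^*\ne\emptyset$ and write $\bar z$ for a point of $\mathcal Z^*$ nearest to $z$.

**Algorithm 2.1** ([13, Algorithm 4.1]) Fix $\delta,\gamma\in(0,1)$, $\sigma\in(0,1/2)$, and $z^0$ with $\mu_0\ge\gamma$. Put $\mathcal C_0=\mathcal M(z^0)$ and $h=(1,0,0,0)$. Repeat for $k=0,1,\dots$:

*Step 1.* With $\beta_k=\gamma\min\{1,\mathcal C_k\}$, solve $\mathcal H'(z^k)\Delta z^k=-\mathcal H(z^k)+\beta_kh$.

*Step 2.* Take the largest $\alpha_k\in\{1,\delta,\delta^2,\dots\}$ with
$$\mathcal M(z^k+\alpha_k\Delta z^k)\le[1-2\sigma(1-\gamma)\alpha_k]\,\mathcal C_k.$$

*Step 3.* Put $z^{k+1}=z^k+\alpha_k\Delta z^k$ and $\mathcal C_{k+1}=(\mathcal C_k+1)\mathcal M(z^{k+1})/(\mathcal M(z^{k+1})+1)$.

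The following are Assumptions 3.1 and 5.1–5.3 of [13], except that we specify the range of $d$ in each theorem.

**Assumption 2.1** At every point, $\operatorname{rank}F_y'=m$, and $\langle\Delta x,\Delta s\rangle\ge0$ for all $(\Delta x,\Delta s,\Delta y)\in\ker F'$.

**Assumption 2.2** $\|\mathcal H'(z^k)^{-1}\|=O(\mu_k^{-d})$.

**Assumption 2.3** $\mathcal H(z^k)\to0$ and $\|z^k-\bar z^k\|=O(\|\mathcal H(z^k)\|)$.

**Assumption 2.4** Uniformly for $z$ near $\mathcal Z^*$ with $\mu>0$,
$$\mathcal H(z)=O(\|z-\bar z\|),\qquad \mathcal H(z)-\mathcal H'(z)(z-\bar z)=O(\|z-\bar z\|^2).$$

**Theorem 1** ([13, Theorems 4, 5, 8, 9 and Lemma 3]) *Under Assumption 2.1, $\mathcal H'(z)$ is invertible for $\mu>0$ and the algorithm is well defined, with $\mu_k>0$ and $\mathcal M(z^k)\le\mathcal C_k\le\mathcal C_0$. If Assumptions 2.2–2.4 also hold with $d\in[0,1/2)$, then $\alpha_k=1$ for large $k$, and $z^k$ converges to some $z^*\in\mathcal Z^*$ with $\|z^{k+1}-z^*\|=O(\|z^k-z^*\|^{2-2d})$.*

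It follows that
$$\mathcal M(z^k)\le\mathcal C_k\le(1+\mathcal C_0)\mathcal M(z^k),\qquad \mu_{k+1}=\gamma\mathcal C_k\ \text{ if }\alpha_k=1\text{ and }\mathcal C_k\le1. \tag{2.1}$$
Moreover, for arbitrary points $z^0,\dots,z^k$ with merit values at most $1/2$, induction on the recursion for $\mathcal C_k$ gives
$$\tfrac12\mathcal M(z^k)\le\mathcal C_k\le2\mathcal M(z^k)\le1. \tag{2.2}$$

## 3 Convergence Analysis

### 3.1 The Order on Symmetric Cones

The analysis in [13] bounds $\mu_k$ below by the square of the current residual. After a unit step, $\mu_k$ is comparable to the square of the previous residual. This leads to a two-term recurrence, which we treat as in the classical analysis of the secant method [10].

**Theorem 2** *Suppose that Assumptions 2.1–2.4 hold with $d\in[0,1/2)$, and let $z^*=\lim z^k$. Then*
$$\|z^k-z^*\|\asymp\|\mathcal H(z^k)\|,\qquad \|z^{k+1}-z^*\|=O(\|z^k-z^*\|^{p_d}).$$

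*Proof* Let $p=p_d$, so that $p(2-p)=2d$, and let $D_k=\|z^k-\bar z^k\|\ge\mu_k>0$. Assumptions 2.3 and 2.4 give $\|\mathcal H(z^k)\|\asymp D_k$. For large $k$, Theorem 1 and (2.1) give $\mu_{k+1}=\beta_k\asymp D_k^2$ and
$$\mathcal H'(z^k)(z^{k+1}-\bar z^k)=\beta_kh-\mathcal H(z^k)+\mathcal H'(z^k)(z^k-\bar z^k)=O(D_k^2).$$
With $Q_k=D_{k+1}/D_k^p$, Assumption 2.2 yields
$$D_{k+1}\le\|z^{k+1}-\bar z^k\|\le CD_k^2D_{k-1}^{-2d}=CQ_{k-1}^{2-p}D_k^p. \tag{3.1}$$
Thus $Q_k\le CQ_{k-1}^{2-p}$. Since $0\le2-p<1$, the sequence $Q_k$ is bounded. By (3.1), $\|z^{k+1}-z^k\|=O(D_k)$, and so $D_k\le\|z^k-z^*\|\lesssim\sum_{j\ge k}D_j\lesssim D_k$. Both claims follow. □

### 3.2 Quadratic Convergence on the Orthant for τ > 0

From now on $\mathcal K=\mathbb R^n_+$ and $t=2$. For one component of (1.2), let $c$ be the square root, and put $a=\partial\psi/\partial x$ and $b=\partial\psi/\partial s$. We have
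$$c^2=\tfrac\tau4(x+s)^2+(1-\tfrac\tau4)(x-s)^2+(4-\tau)w+4\mu^2.$$
Wherever $c>0$, differentiation gives $a,b\in[0,2]$ and $a+b\ge2-\sqrt\tau$.

If the weight of the component is zero, then identity (3.24) of [13] becomes
$$c^2ab=\tfrac\tau4\psi^2+(4-\tau)\mu^2. \tag{3.2}$$
In this case $\psi$ is positively homogeneous of degree one. Its linearization at $(\mu,x,s)$ therefore vanishes at $(\mu^+,x^+,s^+)$ exactly when
$$ax^++bs^+=4\mu\mu^+/c. \tag{3.3}$$
We also use the elementary identity
$$(a+b)^2uv+ab(u-v)^2=(au+bv)(bu+av). \tag{3.4}$$

**Lemma 1** *Let $0<\tau<4$ and consider a component of weight zero. For $\mu>0$, put $\omega=(\psi^2+\mu^2)^{1/2}$ and $\theta=\omega/c$. If $\mu^+>0$ and (3.3) holds, then the corresponding quantities at $(\mu^+,x^+,s^+)$ satisfy*

(i) $\theta^2\le C\theta^+$;

(ii) $x^+s^++C^{-1}(\theta c^+)^2\le C\mu^+c^+$,

*where $C$ depends only on $\tau$.*

*Proof* We have $\omega\lesssim c\asymp\|(\mu,x,s)\|$, and $ab\asymp\theta^2$ by (3.2). The right side $g$ of (3.3) lies in $(0,2\mu^+]$.

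Let $l\le L$ be the numbers $|x^+|,|s^+|$ in increasing order. By (3.3), $\min\{a,b\}L\le2l+2\mu^+$. Hence $ab\,c^+\lesssim l+\mu^+$. For $\phi=\psi(0,x^+,s^+)$,
$$(4-\tau)lL=|\phi|\,\big|x^++s^++c(0,x^+,s^+)\big|\le4L|\phi|,\qquad |\phi|\le|\psi^+|+2\mu^+.$$
So $l\lesssim\omega^+$ and $ab\,c^+\lesssim\omega^+$, which proves (i).

From $(a+b)x^+=g+b(x^+-s^+)$ we get $(c^+)^2\lesssim(x^+-s^+)^2+(\mu^+)^2$. Inserting this in (3.4) with $(u,v)=(x^+,s^+)$, and using $\mu^+\le c^+$, proves (ii). □

The next proof shows that a step far from quadratic requires an index with small $\theta$, and resets that $\theta$ to order one. By Lemma 1(i), the index then needs many steps before its $\theta$ is very small again. There are only $n$ indices, so such steps cannot persist.

**Theorem 3** *Let $\mathcal K=\mathbb R^n_+$, $w\in\mathbb R^n_+$, $t=2$ and $0<\tau<4$. Suppose that Assumption 2.1 holds and $F'$ is locally Lipschitz. If $z^k\to z^*\in\mathcal Z^*$, $\alpha_k=1$ for large $k$, and $\|z^k-z^*\|=O(\|\mathcal H(z^k)\|)$, then*
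$$\|z^{k+1}-z^*\|\asymp\|z^k-z^*\|^2.$$
*The three conditions on the run hold whenever Assumptions 2.2–2.4 hold with some $d\in[0,1/2)$.*

*Proof* The last sentence follows from Theorems 1 and 2. Put $\varepsilon_k=\|z^k-z^*\|$ and let $k$ be large. Since $\mathcal H$ is locally Lipschitz, $\|\mathcal H(z^k)\|\asymp\varepsilon_k$. By (2.1) and Step 2,
$$\mu_{k+1}\asymp\varepsilon_k^2,\qquad \varepsilon_{k+1}\lesssim\varepsilon_k.$$
It therefore suffices to bound $\ell_k:=\varepsilon_k/\mu_k\ge1$. Let $J=\{i:x_i^*=s_i^*=0\}$, and note that $w_i=0$ for $i\in J$.

*Part 1: an index that carries the residual.* For $i\notin J$ we have $c_i(z^*)=x_i^*+s_i^*>0$, so $\psi_i$ is smooth near $z^*$. Let $G$ be $F$ or one of these $\psi_i$. The linearization of $G$ at $z^k$ vanishes at $z^{k+1}$. Taylor's formula, first at $z^k$ and then at $z^*$, gives
$$G(z^{k+1})=O(\mu_{k+1}),\qquad G'(z^*)(z^{k+1}-z^*)=O(\mu_{k+1}). \tag{3.5}$$
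If $J=\emptyset$, this gives $\varepsilon_{k+1}\lesssim\mu_{k+1}$ and we are done. Otherwise $\varepsilon_{k+1}\lesssim\max_{i\in J}\omega_i^{k+1}$. Let $i(k+1)\in J$ attain the maximum. Since $\omega_i^{k+1}\lesssim c_i^{k+1}\lesssim\varepsilon_{k+1}$ on $J$,
$$c_{i(k+1)}^{k+1}\asymp\varepsilon_{k+1},\qquad \theta_{i(k+1)}^{k+1}\asymp1. \tag{3.6}$$

*Part 2: monotonicity.* Put $u=x^{k+1}-x^*$ and $v=s^{k+1}-s^*$. By (3.5), the vector $(u,v,y^{k+1}-y^*)$ is within $O(\mu_{k+1})$ of its orthogonal projection onto $\ker F'(x^*,s^*,y^*)$. Assumption 2.1 gives
$$\langle u,v\rangle\ge-C\mu_{k+1}\varepsilon_{k+1}.$$
For $i\notin J$, (3.5) and (3.4), with $a,b$ evaluated at $z^*$, give $u_iv_i\le C\mu_{k+1}\varepsilon_{k+1}$. For $i\in J$, Lemma 1(ii) applies. Summing over all indices, we obtain
$$\sum_{i\in J}(\theta_i^kc_i^{k+1})^2\lesssim\mu_{k+1}\varepsilon_{k+1}.$$
By (3.6) and the bound $\theta_i^k\ge\mu_k/c_i^k\gtrsim1/\ell_k$, it follows that
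$$\ell_{k+1}\lesssim\big(\theta^k_{i(k+1)}\big)^{-2}\lesssim\ell_k^2. \tag{3.7}$$

*Part 3: repetition of an index.* Two of $i(k-n),\dots,i(k)$ coincide, say $i(j)=i(j')=i$ with $j<j'$. By (3.6), $\theta_i^j\gtrsim1$. At most $n-1$ applications of Lemma 1(i) give $\theta_i^{j'-1}\gtrsim1$. The first inequality in (3.7) then gives $\ell_{j'}\lesssim1$, and at most $n-1$ further applications of (3.7) give $\ell_k\lesssim1$. None of the constants depends on $k$. □

## 4 Lower Bounds

### 4.1 The CHKS Step

In Sections 4.1–4.3 we consider NCPs with $\tau=0$ and $t=2$, and write $z=(\mu,x,s)$. For a matrix $M$, let $\mathcal H_0$ be the map $\mathcal H$ associated with $f(x)=Mx$.

**Lemma 2** *Let $f$ be monotone with Lipschitz Jacobian, $f(0)=0$ and $f'(0)=M$. Suppose that $x\ge0$, $Mx\ge0$ and $x^TMx=0$ imply $x=0$. Then $\mathcal Z^*=\{0\}$, Assumptions 2.1 and 2.4 hold, and $\|\mathcal H(z)\|\asymp\|z\|$ near $0$.*

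*Proof* Monotonicity gives Assumption 2.1. The map $\mathcal H_0$ is continuous, positively homogeneous and zero only at $0$. Hence $\|\mathcal H_0(z)\|\asymp\|z\|$, and $\mathcal H_0'(z)z=\mathcal H_0(z)$ for $\mu>0$. The difference $\mathcal H-\mathcal H_0$ is $O(\|z\|^2)$ and has Jacobian $O(\|z\|)$. This proves the estimates near $0$. In particular, $0$ is an isolated solution. It is unique because a monotone NCP has a convex solution set [4, Theorem 2.3.5]. □

Put $\nu_i=2\mu/(c_i+|x_i-s_i|)$. Then
$$\frac{\mu}{2|x_i-s_i|}\le\nu_i\le\frac{\mu}{|x_i-s_i|}\qquad\text{if }|x_i-s_i|\ge\mu. \tag{4.1}$$
By (3.3), a unit step from $z=z^k$ to $z^+$ is characterized by $\mu^+=\beta_k$, $s^+=f(x)+f'(x)(x^+-x)$, and
$$s_i^+=2\nu_i\mu^+-\nu_i^2x_i^+\ \ \text{if }x_i>s_i,\qquad x_i^+=2\nu_i\mu^+-\nu_i^2s_i^+\ \ \text{if }x_i\le s_i. \tag{4.2}$$
Similarly, $\|\mathcal H'(z)(\zeta,\xi,\eta)\|\le1$ implies $|\zeta|\le1$ and
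$$\eta=f'(x)\xi+O(1),\qquad \begin{cases}\eta_i=-\nu_i^2\xi_i+O(1)&\text{if }x_i>s_i,\\ \xi_i=-\nu_i^2\eta_i+O(1)&\text{if }x_i\le s_i.\end{cases} \tag{4.3}$$

The next two examples use the skew-symmetric matrix
$$R=\begin{pmatrix}0&-1&1\\1&0&-1\\-1&1&0\end{pmatrix}.$$
It satisfies $Re_j=e_{j'}-e_{j''}$, where $(j,j',j'')$ is any cyclic shift of $(1,2,3)$. In both proofs the constants in $O(\cdot)$ are absolute.

### 4.2 Linear Convergence at d = 1/2

**Theorem 4** *Let $\tau=0$, $t=2$ and $\sigma<3/8$. Consider the NCP in $\mathbb R^4$ with*
$$f(x)=Mx+|v^Tx|(v^Tx)\,v,\qquad M=\begin{pmatrix}R&\mathbf 1\\-\mathbf 1^T&1\end{pmatrix},\qquad v=(1,1,1,0)^T.$$
*Then $\mathcal Z^*=\{0\}$. For every $z^0$ in a nonempty open set and every $\gamma\in(0,\mu_0]$, all steps are unit steps, Assumptions 2.1–2.4 hold with $d=1/2$, and*
$$\|z^{k+1}\|/\|z^k\|\to1/2.$$

*Proof* We have $x^TMx=x_4^2$ and $f'(x)=M+2|v^Tx|vv^T$, so $f$ is monotone with Lipschitz Jacobian. If $x\ge0$, $x_4=0$ and $(Mx)_4\ge0$, then $x=0$. Hence Lemma 2 applies.

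For $j=1,2,3$, put $\hat z_j=(0,-e_j,-Me_j)$. Then $\|\hat z_j\|=2$ and $\|\mathcal H_0(\hat z_j)\|^2=8$. At $\hat z_j$ we have $x-s=-e_j+e_{j'}-e_{j''}-e_4$. Write $r=-v^Tx$ and, for small $\epsilon>0$, define the nonempty open sets
$$\Omega_j=\{z:\ 0<r<\epsilon^2,\ \ 0<\mu<r^2,\ \ \|z-r\hat z_j\|<\epsilon r\}.$$
On $\Omega_j$ we have $\mathcal M(z)=(8+O(\epsilon))r^2$ and $\nu_i\le2r$ for all $i$. Also, $x_i>s_i$ exactly for $i=j'$.

Start in $\Omega_1$, so that $\gamma\le\mu_0<\epsilon^4$. Suppose that all iterates so far lie in these sets, and that the current one is $z\in\Omega_j$. Let $z^+$ be the result of a unit step and $N=\|(x^+,s^+)\|$. By (2.2), $0<\mu^+\le18\gamma r^2$. The linearization of $f$ gives
$$s^+=Mx^++(r^2+2r\,v^Tx^+)\,v. \tag{4.4}$$
By (4.2), $s_{j'}^+$ and all $x_i^+$ with $i\ne j'$ are $O(r^3+r^2N)$. Since $M_{j'j'}=0$, row $j'$ of (4.4) reads
$$r^2+2rx_{j'}^+=O(r^3+r^2N).$$
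Thus $x^+=-\frac r2e_{j'}+O(r^2+rN)$. Together with (4.4), this gives $N=O(r)$ and
$$z^+=\tfrac r2\hat z_{j'}+O(r^2).$$
For small $\epsilon$ it follows that $z^+\in\Omega_{j'}$ and, because $\sigma<3/8$,
$$\mathcal M(z^+)=\big(\tfrac14+O(\epsilon)\big)\mathcal M(z)\le(1-2\sigma)\mathcal C_k.$$
So the unit step is accepted. Induction gives the ratio $1/2$, and Lemma 2 gives Assumption 2.3.

Finally, let $(\xi,\eta)$ satisfy (4.3) and have norm $N$. The same elimination shows that $2r\xi_{j'}$ and all $\xi_i$ with $i\ne j'$ are $O(1+r^2N)$. Hence $N=O(1/r)$. Since $\mu<r^2$, Assumption 2.2 holds with $d=1/2$. □

### 4.3 Attaining the Order

For smaller $d$, we keep the cycle and add coordinates that control the size of the inverse Jacobian. We prescribe the iterates first and interpolate the map afterwards, a technique used for worst-case examples by Cartis, Gould and Toint [1]. Here the interpolation must also preserve monotonicity.

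**Theorem 5** *Let $\tau=0$, $t=2$ and $\sigma\in(0,1/2)$. There is $\gamma_0>0$, depending only on $\sigma$, with the following property. For every $\gamma\in(0,\gamma_0]$ and $d\in[0,1/2]$, there are a monotone NCP in $\mathbb R^8$ with Lipschitz Jacobian and a starting point such that $\mathcal Z^*=\{0\}$, all steps are unit steps, Assumptions 2.1–2.4 hold, and*
$$\|z^{k+1}\|\asymp\|z^k\|^{p_d}.$$

*Proof* With blocks of sizes $3,1,3,1$, let
$$M=\begin{pmatrix}R&0&I&\mathbf 1\\0&0&-\mathbf 1^T&1\\-I&\mathbf 1&I&0\\-\mathbf 1^T&-1&0&1\end{pmatrix},\qquad f_0(x)=Mx+\gamma\|x\|x.$$
Here $x^TMx=\sum_{i\ge5}x_i^2$. If this vanishes, $x\ge0$ and $(Mx)_8\ge0$, then $x=0$. So $M$ meets the condition of Lemma 2. For $j=1,2,3$, the point $\hat z_j=(0,-e_j,-Me_j)$ again satisfies $\|\mathcal H_0(\hat z_j)\|^2=8$.

Let $p=p_d$. Take $\rho>0$ small in terms of $\sigma$, and let $\gamma\le\gamma_0:=\rho^8$. Define
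$$r_{-1}=1,\qquad r_{k+1}=\rho r_k^p,\qquad \kappa_k=\gamma r_k^{2-p}.$$
Then $\kappa_k\le\gamma$ and $\kappa_kr_{k+1}=\rho\gamma r_k^2$. At stage $k$, let $j\in\{1,2,3\}$ be congruent to $k$ modulo $3$. Once $\mu_k$ is known, put
$$\lambda_k=\mu_k/\sqrt{\kappa_k},\qquad \hat x^k=-r_ke_j+\lambda_ke_4.$$

*Part 1: the sequence.* In this part $\mathcal M$ and $\mathcal C_k$ are computed with $f_0$. Starting from $z^0=(\gamma,\hat x^0,M\hat x^0)$, we construct points satisfying
$$\gamma r_{k-1}^2\le\mu_k\le18\gamma r_{k-1}^2, \tag{4.5}$$
$$\|x^k-\hat x^k\|+\|s^k-M\hat x^k\|\le2\gamma r_{k-1}^2. \tag{4.6}$$
Suppose that these hold up to stage $k$. Since $2/p+p/2\ge2$, (4.5) alone gives
$$\sqrt\gamma\,r_{k-1}^2\le\lambda_k\le18\sqrt\gamma\,\rho^{-2/p}r_k^{2/p+p/2-1}\le18\rho^2r_k. \tag{4.7}$$
Both $\mu_k$ and the error in (4.6) are at most $2\sqrt\gamma\lambda_k$. Therefore
$$z^k=r_k\hat z_j+O(\rho^2r_k),\qquad 7r_k^2\le\mathcal M(z^k)\le9r_k^2. \tag{4.8}$$
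Set $\mu_{k+1}=\gamma\mathcal C_k$. By (2.2), inequality (4.5) holds at stage $k+1$, and hence so does (4.7).

In block form,
$$\hat x^k-M\hat x^k=\big(r_k(-e_j+e_{j'}-e_{j''}),\ \ \lambda_k,\ \ -r_ke_j-\lambda_k\mathbf 1,\ \ \lambda_k-r_k\big).$$
Every entry has modulus at least $\lambda_k$, with equality at the indices $4$ and $4+j'$. By (4.6), $x_i^k>s_i^k$ exactly for $i\in P:=\{j',4\}$. By (4.1),
$$\nu_i\le2\sqrt{\kappa_k}\ \ \text{for all }i,\qquad \nu_4,\ \nu_{4+j'}\ge\tfrac14\sqrt{\kappa_k}. \tag{4.9}$$

The vector $\hat x^{k+1}$ vanishes outside $P$, and $\tilde s:=M\hat x^{k+1}+\gamma r_k^2e_j$ vanishes on $P$. Both are $O(r_{k+1})$. Set
$$x_i^{k+1}=\hat x_i^{k+1}\ \ (i\in P),\qquad s_i^{k+1}=\tilde s_i\ \ (i\notin P),$$
and define the remaining entries by (4.2). By (4.9), those entries are $O(\sqrt{\kappa_k}\mu_{k+1}+\kappa_kr_{k+1})=O(\rho\gamma r_k^2)$. Hence
$$x^{k+1}=\hat x^{k+1}+O(\rho\gamma r_k^2),\qquad s^{k+1}=M\hat x^{k+1}+\gamma r_k^2e_j+O(\rho\gamma r_k^2). \tag{4.10}$$
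For small $\rho$ this gives (4.6) at stage $k+1$.

*Part 2: the map.* The function $\varphi(x)=\gamma\|x\|x$ satisfies $\varphi'(x)x=2\varphi(x)$ and $\gamma\|x\|I\preceq\varphi'(x)\preceq2\gamma\|x\|I$. With $\Delta x^k=x^{k+1}-x^k$, the defect in the remaining Newton equation is
$$g^k:=s^{k+1}-f_0(x^k)-f_0'(x^k)\Delta x^k=(s^{k+1}-Mx^{k+1})+\varphi(x^k)-\varphi'(x^k)x^{k+1}.$$
By (4.10) and (4.8), the first two terms on the right are $\gamma r_k^2e_j$ and $-\gamma r_k^2e_j$, up to $O(\rho\gamma r_k^2)$. The last term is $O(\gamma r_kr_{k+1})$. Thus $g^k=O(\rho\gamma r_k^2)$. Since $\|\Delta x^k\|\ge r_k/2$,
$$E_k:=g^k(\Delta x^k)^T/\|\Delta x^k\|^2=O(\rho\gamma r_k).$$

Fix a smooth function $\chi$ that equals $1$ near $0$ and is supported in the ball of radius $1/4$. Define
$$f(x)=f_0(x)+\sum_{k\ge0}\chi\Big(\frac{x-x^k}{r_k}\Big)E_k(x-x^k).$$
The $k$th summand is supported in the shell $r_k/2\le\|x\|\le2r_k$, and these shells are disjoint. Its value, first derivative and second derivative are $O(\rho\gamma\|x\|^2)$, $O(\rho\gamma\|x\|)$ and $O(\rho\gamma)$, respectively. So $f$ has a Lipschitz Jacobian, $f(0)=0$ and $f'(0)=M$. For small $\rho$,
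$$\xi^Tf'(x)\xi\ge\xi^TM\xi+(1-C\rho)\gamma\|x\|\|\xi\|^2\ge0.$$
Hence $f$ is monotone and Lemma 2 applies.

Since $f(x^k)=f_0(x^k)$, the values $\mathcal M(z^k)$ and $\mathcal C_k$ are unchanged. Since $f'(x^k)=f_0'(x^k)+E_k$, the point $z^{k+1}$ is the result of a unit step from $z^k$. This step is accepted, because
$$\mathcal M(z^{k+1})\le9\rho^2r_k^2\le(1-2\sigma)\mathcal C_k.$$
So Algorithm 2.1 generates our sequence. By (4.8), $\|z^k\|\asymp r_k$, which gives the claimed rate and Assumption 2.3.

*Part 3: the inverse Jacobian.* Let $(\xi,\eta)$ satisfy (4.3) at $z^k$ and have norm $N$. Monotonicity gives $\xi^T\eta\ge-CN$, while
$$\xi^T\eta=-\sum_{i\in P}\nu_i^2\xi_i^2-\sum_{i\notin P}\nu_i^2\eta_i^2+O(N).$$
By (4.9), $\xi_4$ and $\eta_{4+j'}$ are $O(\sqrt{N/\kappa_k})$. Also $\xi_i=O(1+\gamma N)$ for $i\notin P$. Row $4+j'$ of the first equation in (4.3) is
$$\eta_{4+j'}=-\xi_{j'}+\xi_4+\xi_{4+j'}+O(1+\gamma N),$$
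which bounds the remaining entry $\xi_{j'}$. Altogether $N=O(1+\gamma N+\sqrt{N/\kappa_k})$, and so $N=O(1/\kappa_k)$. Finally, $p(2-p)=2d$ and (4.5) give
$$\kappa_k=\gamma\rho^{2-p}r_{k-1}^{2d}\ge\gamma\rho^{2-p}\Big(\frac{\mu_k}{18\gamma}\Big)^d.$$
This proves Assumption 2.2. □

For $d<1/2$, this example has $\log(1/\|z^k\|)\asymp p_d^{\,k}$. Thus the R-order cannot be improved either.

### 4.4 Continuously Differentiable Maps

Theorem 3 assumes a locally Lipschitz Jacobian, which [13] does not. Without that hypothesis, no choice of $\tau$ improves Theorem 2.

**Theorem 6** *Let $\tau\in[0,4)$, $t=2$, $\sigma\in(0,1/2)$, $d\in(0,1/2)$ and $q\in(p_d,2)$. For every sufficiently small $\gamma$, there are a monotone $C^1$ NCP in $\mathbb R^3$ and a starting point such that Assumptions 2.1–2.4 hold and $\|z^{k+1}-z^*\|\asymp\|z^k-z^*\|^q$.*

*Proof* See the Appendix. □

## 5 Conclusion and Final Discussion

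Under the assumptions of Tang and Zhang, the worst-case order of Algorithm 2.1 is exactly $1+\sqrt{1-2d}$, and superlinear convergence can fail at $d=1/2$. On the orthant, with $t=2$ and a locally Lipschitz Jacobian, the loss of order for $d<1/2$ occurs only at $\tau=0$. The reason is the term $\frac\tau4\psi^2$ in (3.2). For $\tau>0$, it keeps both partial derivatives away from zero at a degenerate index that carries the residual. This is a worst-case argument for choosing $\tau>0$.

Three questions remain open. The first is whether Theorem 3 extends to nonpolyhedral cones. The second is whether its unit-step hypothesis can be dropped at a unique solution. The third concerns the best order for $\tau=0$ with smoother data, since the maps in Theorems 4 and 5 are not twice differentiable at the solution.

## Appendix: The Proof of Theorem 6

Let $\rho$ be small in terms of $\tau,\sigma,d,q$, and let $\gamma\le\rho^3$. The constants in $O(\cdot)$ do not depend on $k$, $\rho$ or $\gamma$.

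*Part 1: a smooth problem.* Mollifying the absolute value gives a smooth, even, convex function $\varphi$ with $\varphi(u)\ge|u|$, where equality holds exactly for $|u|\ge1/2$. Let $f_0=\nabla\Phi$, where
$$\Phi(x)=\tfrac12\varphi(\|x-\mathbf 1-e_3\|)+\tfrac12\varphi(\|x-\mathbf 1+e_3\|).$$
The function $\Phi$ is smooth and convex. By the triangle inequality, its minimizers form the segment $S=\{\mathbf 1+ue_3:|u|\le1/2\}$. This segment lies in the open orthant, so $\mathcal Z^*=\{0\}\times S\times\{0\}$. The map $\mathcal H$ is smooth near this compact set, and Assumption 2.4 holds for $f_0$.

Near $\mathbf 1$, the function $\Phi$ is the mean of the distances to $\mathbf 1\pm e_3$. Hence $f_0'(\mathbf 1)=\Pi:=I-e_3e_3^T$, and $f_0'$ is positive definite at all nearby points outside $S$.

*Part 2: the sequence.* Put
$$r_{-1}=1,\qquad r_{k+1}=\rho r_k^q,\qquad \kappa_k=r_k^{2d/q},\qquad \lambda_k=r_k^2/\kappa_k.$$
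Since $q>p_d$, we have $1<2-2d/q<q$. So $r_{k+1}\le\lambda_k\le r_k$ and $r_{k+1}/\lambda_k\to0$. Let $j\in\{1,2\}$ have the parity of $k$, let $j'=3-j$, and set
$$x^k=\mathbf 1+r_ke_j-\Big(\sum_{i\ge k}\lambda_i\Big)e_3.$$
Then $x^k=\mathbf 1+O(r_k)$ and $f_0(x^k)=r_ke_j+O(r_k^2)$.

Start with $\mu_0=\gamma$ and $s^0=0$. Compute $\mathcal C_k$ with $f_0$, set $\mu_{k+1}=\gamma\mathcal C_k$, and define $s^{k+1}$ componentwise by (3.3). We claim that
$$\tfrac13\gamma r_{k-1}^2\le\mu_k\le3\gamma r_{k-1}^2,\qquad \|s^k\|\le\mu_k. \tag{A.1}$$
Suppose this holds up to stage $k$. Then $\mu_k\le3\gamma r_k/\rho$ and $\psi(\mu_k,x^k,s^k)=O(\mu_k)$. Hence $\mathcal M(z^k)=(1+O(\rho))r_k^2$, and (2.2) gives the bounds on $\mu_{k+1}$. Moreover, $b_i=2-\tau/2+O(\mu_k)$, and $a_i=O(\mu_k^2)$ by (3.2). Thus $s^{k+1}=O(\mu_k^2+\mu_k\mu_{k+1})=O(\rho\mu_{k+1})$, which proves (A.1).

*Part 3: the Jacobians.* Let $n_k$ be the unit vector in the direction of $r_{k+1}e_{j'}+\lambda_ke_3$, and put $B_k=I-(1-\kappa_k)n_kn_k^T$. Then $B_k\succeq\kappa_kI$, $B_k\to\Pi$, $B_ke_j=e_j$, and
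$$B_k(x^{k+1}-x^k)=-r_ke_j+O(r_k^2)=s^{k+1}-f_0(x^k)+O(r_k^2).$$
A rank-one correction therefore gives $J_k=B_k+O(r_k)$ with
$$J_k(x^{k+1}-x^k)=s^{k+1}-f_0(x^k).$$
Since $r_k/\kappa_k\le\rho^{1-2d/q}$, the symmetric part of $J_k$ is at least $\frac12\kappa_kI$. The matrices $E_k=J_k-f_0'(x^k)$ satisfy $E_k=O(1)$, $E_k\to0$ and $E_ke_j=O(r_k)$.

*Part 4: the map.* For any $\epsilon_k\in(0,r_k^2]$, there is a smooth $\chi_k:\mathbb R^3\to[0,1]$ that equals $1$ near $0$, vanishes for $\|u\|\ge\epsilon_k$, and satisfies $\|u\|\|\nabla\chi_k(u)\|\le\epsilon_k$. A slowly varying cutoff in the variable $\log\|u\|$ has these properties. Put
$$f(x)=f_0(x)+\sum_{k\ge0}\chi_k(x-x^k)E_k(x-x^k).$$
The supports are disjoint. On the $k$th support,
$$f-f_0=O(r_k^2),\qquad f'-f_0'=\chi_kE_k+O(\epsilon_k).$$
Since $E_k\to0$, the map $f$ is $C^1$, including at $\mathbf 1$. On the same support,
$$f'=(1-\chi_k)f_0'(x^k)+\chi_kJ_k+O(\epsilon_k).$$
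Both $f_0'(x^k)$ and $J_k$ have positive definite symmetric part. So $f$ is monotone if each $\epsilon_k$ is small enough.

On the supports we have $x>0$ and $f(x)\ne0$, so the solution set is unchanged. On the $k$th support we also have $x-\bar x=r_ke_j+O(r_k^2)$, and therefore $(f'-f_0')(x)(x-\bar x)=O(r_k^2)$. Thus Assumption 2.4 persists.

By construction, $f(x^k)=f_0(x^k)$ and $f'(x^k)=J_k$, so $z^{k+1}$ is the result of a unit step from $z^k$. The step is accepted because $\mathcal M(z^{k+1})=O(\rho^2)\mathcal C_k$. With $z^*=(0,\mathbf 1,0)$,
$$\|z^k-z^*\|\asymp\|\mathcal H(z^k)\|\asymp r_k,$$
which gives Assumption 2.3 and the order $q$.

Finally, $\|\mathcal H'(z^k)(\zeta,\xi,\eta)\|\le1$ implies $\eta=J_k\xi+O(1)$ and $(J_k+\operatorname{diag}(a_i/b_i))\xi=O(1)$. Since $a_i/b_i\ge0$, we get $\|\mathcal H'(z^k)^{-1}\|=O(1/\kappa_k)$. By (A.1), $\kappa_k=\rho^{2d/q}r_{k-1}^{2d}\asymp\mu_k^d$, which proves Assumption 2.2. □
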